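# Sharp dimension-free error bounds for the Hüsler–Reiss Clusterpath estimator

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a Hüsler–Reiss block model, the variables fall into unknown clusters that share the same extremal dependence. Capel, Demangeot, Meyer and Toulemonde estimate the precision matrix of this model with a convex fusion penalty. Their error bound scales as the square root of the variogram error $\delta$ and grows polynomially with the dimension $d$. We prove that the same estimator converges at the linear rate, with constants that depend neither on $d$ nor on the cluster sizes, and without a strong convexity assumption. For clusters of comparable size, the best dimension-free entrywise bound has exact order $\delta+\delta^2/\lambda+\lambda\eta_{\rm out}$, where $\lambda$ is the regularisation parameter and $\eta_{\rm out}$ is the largest weight between clusters. For fixed $\lambda$ and suitable weights, the off-diagonal errors are at most of order $\delta/d$. With $k$ extremes among $n$ observations, we obtain spectral-norm consistency and exact partition recovery when $\log d=o(k/\log^8 n)$. For large $\lambda$, the rate does not involve $d$, even logarithmically.

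## 1 Introduction

Multivariate Pareto distributions describe a random vector when one of its components exceeds a high threshold (Rootzén and Tajvidi, 2006). Among them, the family of Hüsler and Reiss (1989) is the counterpart of the Gaussian family. It is parameterised by a variogram $\Gamma^\star$, or equivalently by a precision matrix $\Theta^\star$ whose zeros encode extremal conditional independence (Engelke and Hitz, 2020; Hentschel et al., 2025).

Engelke et al. (2026) showed that the empirical variogram has a small entrywise error $\delta_n$ even when $d$ far exceeds the sample size. Transferring this accuracy to $\Theta^\star$ is harder. Wan and Zhou (2023) obtain the entrywise rate $\delta_n$ under an incoherence condition, provided that $\delta_n$ times the maximal degree of the graph is small. Engelke and Taeb (2024) study sparse plus low-rank matrices.

Capel et al. (2026) consider block-structured matrices, which are typically dense. Their Hüsler–Reiss Clusterpath (HRC) estimator $\hat\Theta(\lambda)$ adapts the fusion penalties of Hocking et al. (2011) and Touw et al. (2024). Their Theorem 1 states that
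$$\|\hat\Theta(\lambda)-\Theta^\star\|_\infty=O_{\mathbb P}\Big(\sqrt{\delta_n+\tilde C\lambda a_n}\Big),\tag{1}$$
where $a_n$ bounds the error of the fusion weights and $\tilde C$ is quadratic in $d$. The finite-sample bound behind (1) is at least $d^2\delta_n/S$, where $S$ is an assumed strong convexity constant. It therefore says nothing when $d$ is comparable to the number of extremes. We know of no sharper guarantee for this estimator.

The closest Gaussian results concern other procedures. Bunea et al. (2020) recover the clusters of a block covariance model at the minimax separation. Eisenach et al. (2020) first cluster and then estimate the precision matrix of the cluster averages. Cai et al. (2011) obtain an entrywise error linear in the covariance error by constrained $\ell_1$ minimisation. These analyses do not cover the HRC estimator, whose quadratic penalty does not in general make any two rows equal. Moreover, with clusters of comparable size the off-diagonal entries of $\Theta^\star$ are $O(1/d)$, so an entrywise bound of order $\delta_n$ cannot resolve them when $d$ is large.

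This paper makes three contributions.

1. We prove an error bound that is linear in the variogram error and uniform over all dimensions and cluster sizes (Theorem 1). It also controls the spectral norm, and the off-diagonal entries at their own scale.
2. For clusters of comparable size, we find the exact order of the best dimension-free entrywise bound for every $\lambda>0$ (Theorems 2 and 4).
3. We deduce estimation and partition recovery in nearly exponential dimension (Theorem 3 and Corollary 1). The guarantees are uniform over a wide range of $\lambda$, and for large $\lambda$ the factor $\sqrt{\log d}$ in $\delta_n$ disappears.

The main tool is an exact identity showing that the difference of two rows of the estimator solves a ridge regression problem. It replaces the Taylor expansion of the criterion, which is too crude when $d\delta_n$ is large.

Section 2 describes the model and Section 3 the estimator. Section 4 contains the statistical results. The proofs are in the Appendix.

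## 2 Theoretical background

### 2.1 Notation

Let $d\ge3$ and $V=\{1,\dots,d\}$. We write $e_i$ for the canonical basis vectors, $\mathbf 1$ for the vector of ones, and $\Pi=I-\mathbf 1\mathbf 1^\top/d$. For a matrix $M$, set
$$\|M\|_\infty=\max_{i,l}|M_{il}|,\qquad \|M\|_{\rm row}=\max_i\sum_l|M_{il}|,\qquad D_{ij}(M)=\Big\{\sum_{l\ne i,j}(M_{il}-M_{jl})^2\Big\}^{1/2}.$$
If $M$ is symmetric, $\|M\|_{\rm row}$ dominates its spectral norm. The pseudo-inverse and pseudo-determinant are $M^+$ and $|M|_+$. An empty maximum is $0$ and an empty minimum is $+\infty$.

### 2.2 The Hüsler–Reiss precision matrix

Let $\mathcal{SP}^1_d$ be the cone of symmetric positive semi-definite matrices with kernel $\mathbb R\mathbf 1$. Each $\Theta\in\mathcal{SP}^1_d$ defines a Hüsler–Reiss distribution, whose variogram $\Gamma(\Theta)$ satisfies
$$\Gamma(\Theta)_{ij}=(e_i-e_j)^\top\Theta^+(e_i-e_j),\qquad \Theta^+=-\tfrac12\Pi\,\Gamma(\Theta)\,\Pi;\tag{2}$$
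see Hentschel et al. (2025). We call such matrices $\Gamma(\Theta)$ valid variograms. The true parameters are $\Theta^\star$ and $\Gamma^\star=\Gamma(\Theta^\star)$.

### 2.3 Hüsler–Reiss block model

Let $\mathcal C_1,\dots,\mathcal C_K$ be a partition of $V$, with sizes $d_1,\dots,d_K$ and $d\times K$ membership matrix $U$. Write $i\sim j$ when $i$ and $j$ are distinct elements of one cluster, and put
$$m=\min_a d_a,\qquad \rho=d/m,\qquad d_{ab}=\max(d_a,d_b).$$
In every entrywise formula, $a$ is the cluster of $i$ and $b$ is the cluster of $l$.

Let $\overline M$ be the average of $PMP^\top$ over all permutation matrices $P$ that preserve each cluster. We call $M$ block-structured if $M=\overline M$. For block-structured $B$, we have $\overline{BM}=B\overline M$ and $\overline{MB}=\overline MB$.

We take the coarsest partition for which $\Theta^\star$, or equivalently $\Gamma^\star$, is block-structured. Then $\Gamma^\star_{il}=\gamma_{ab}$ for $i\ne l$, for some numbers $\gamma_{ab}$. Let $\Omega=U^\top\Theta^\star U$. This is the analogue of the cluster-average precision matrix of Eisenach et al. (2020).

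A zero-sum vector supported in $\mathcal C_a$ is an eigenvector of $\Gamma^\star$ with eigenvalue $-\gamma_{aa}$, hence of $\Theta^\star$ with eigenvalue $2/\gamma_{aa}$. These vectors span the orthogonal complement of the range of $U$. This gives the usual decomposition of a block matrix (see Archakov and Hansen, 2024):
$$\Theta^\star_{il}=\frac{2}{\gamma_{aa}}1_{\{a=b\}}\Big(1_{\{i=l\}}-\frac1{d_a}\Big)+\frac{\Omega_{ab}}{d_ad_b}.\tag{3}$$
The first term is absent if $d_a=1$.

**Assumption 1.** For some $\kappa\ge2$, we have $K\le\kappa$, $\|\Omega\|_\infty\le\kappa$, and $\kappa^{-1}\le\Gamma^\star_{ij}\le\kappa$ for all $i\ne j$.

Every block model satisfies this for some $\kappa$, so the assumption only specifies what the constants depend on. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $\kappa$ and may change from line to line. By (3),
$$|\Theta^\star_{il}|\le C(1_{\{i=l\}}+1/d_{ab}),\qquad \|\Theta^\star\|_{\rm row}\le C.\tag{4}$$

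If $\gamma=(\gamma_{ab})$ is a fixed, strictly conditionally negative definite matrix with positive entries, one value of $\kappa$ works for all cluster sizes. Indeed, for $x\perp\mathbf 1$ and $u=U^\top x$, we have $x^\top\Theta^{\star+}x\ge-\frac12u^\top\gamma u$. Hence $\Omega_{aa}=\sup_{x}u_a^2/(x^\top\Theta^{\star+}x)$ is bounded in terms of $\gamma$ alone.

## 3 Clusterpath procedure for Hüsler–Reiss block models

### 3.1 Penalised optimisation problem

The inputs are a symmetric matrix $\hat\Gamma$ with zero diagonal, symmetric weights $w_{ij}\in[0,1]$, and $\lambda\ge0$. The HRC estimator $\hat\Theta(\lambda)$ of Capel et al. (2026) minimises
$$L_{\mathcal P}(\Theta)=L(\Theta)+\lambda\sum_{i<j}w_{ij}D_{ij}^2(\Theta),\qquad L(\Theta)=-\log|\Theta|_+-\tfrac12\operatorname{tr}(\hat\Gamma\Theta),\tag{5}$$
over $\mathcal{SP}^1_d$. They use the weights
$$w_{ij}=\exp\{-\zeta D_{ij}^2(\hat\Gamma)\},\qquad \zeta>0,\tag{6}$$
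which estimate the oracle weights $w^\star_{ij}=1_{\{i\sim j\}}$. The set $T^\star=\{(i,j):i<j,\ i\sim j\}$ is estimated by
$$\hat T_\lambda(\varepsilon_f)=\{(i,j):i<j,\ D_{ij}(\hat\Theta(\lambda))\le\varepsilon_f\}.$$
The refitted estimator minimises $L$ among the matrices that are block-structured for the estimated partition.

**Remark 1.** The bound (1) is stated under the assumption that $L$ is strongly convex on the whole cone. Since $\nabla^2L(s\Theta)=s^{-2}\nabla^2L(\Theta)$ for $s>0$, strong convexity can only hold locally. We make no such assumption.

### 3.2 First-order conditions

We parameterise $\Theta$ by the symmetric zero-diagonal matrix $Q$ with $Q_{il}=-\Theta_{il}$ for $i\ne l$, so that $\Theta=\sum_{i<l}Q_{il}(e_i-e_l)(e_i-e_l)^\top$. For a symmetric zero-diagonal matrix $X$, define another such matrix by
$$(H_wX)_{il}=\sum_{p\ne i,l}\big\{w_{ip}(X_{il}-X_{pl})+w_{lp}(X_{il}-X_{ip})\big\},\qquad i\ne l.\tag{7}$$
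The derivative of $\log|\Theta|_+$ with respect to $Q_{il}$ is $\Gamma(\Theta)_{il}$. The stationarity equation of (5) is therefore
$$\Gamma(\Theta)-\hat\Gamma=2\lambda H_wQ.\tag{8}$$
In these coordinates, the domain is open and convex and the Hessian is positive definite. Any solution of (8) is thus the unique minimiser.

The operator $H_w$ is self-adjoint and linear in $w$. If $w$ vanishes between clusters, then $H_w$ annihilates block-structured matrices, and consequently $\overline{H_wX}=0$ for every $X$.

The following identity links row differences of $\Theta$ to those of its variogram.

**Proposition 1.** *Let $\Theta\in\mathcal{SP}^1_d$, $\Gamma=\Gamma(\Theta)$ and $i\ne j$. For $l,p\notin\{i,j\}$, put*
$$q_l=Q_{il}-Q_{jl},\quad y_l=\Gamma_{il}-\Gamma_{jl},\quad v_l=\tfrac12(e_i+e_j)-e_l,\quad A_{lp}=-\tfrac12v_l^\top\Gamma v_p.$$
*Then $A$ is positive definite, and there is $t\in(0,\Gamma_{ij}]$ such that*
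$$y=-tAq,\qquad t=\Gamma_{ij}+\tfrac t4\,q^\top y.\tag{9}$$

The matrix $A$ is linear in $\Gamma$, and an entrywise perturbation of $\Gamma$ of size $f$ changes each entry of $A$ by at most $2f$. This is why the dimension does not enter our bounds.

## 4 Statistical framework

We measure the quality of the inputs by
$$\delta=\|\hat\Gamma-\Gamma^\star\|_\infty,\quad \bar\delta=\big\|\overline{\hat\Gamma}-\Gamma^\star\big\|_\infty,\quad \eta_{\rm in}=\max_{i\sim j}(1-w_{ij}),\quad \eta_{\rm out}=\max_{i\ne j,\ i\not\sim j}w_{ij}.\tag{10}$$
Note that $\bar\delta\le\delta$. We first control these quantities for the empirical variogram. We then bound the estimation error deterministically in terms of them, so the theorems apply to any variogram estimator.

### 4.1 Concentration properties of the empirical variogram

Consider $n$ independent copies of a vector $\mathbf X$ in the domain of attraction of the Hüsler–Reiss distribution with variogram $\Gamma^\star$. Let $F_i$ be its marginal distribution functions and $\hat F_i$ their empirical versions.

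The empirical variogram of Engelke and Volgushev (2022) is $\hat\Gamma_n=d^{-1}\sum_p\hat\Gamma^{(p)}$. Here $\hat\Gamma^{(p)}_{ij}$ is the empirical variance of
$$\log\{1+1/n-\hat F_i(X_i)\}-\log\{1+1/n-\hat F_j(X_j)\}$$
over the observations with $\hat F_p(X_p)>1-k/n$.

**Assumption 2.** The $F_i$ are continuous. There are $\xi,\tilde K>0$ such that, for all triples $J$ of distinct indices and all $s\in(0,1]$,
$$\sup_{x\in[0,1/s]^2\times[0,1]}\big|s^{-1}\mathbb P\{F_J(\mathbf X_J)>1-sx\}-\Lambda_J(x)\big|\le\tilde Ks^\xi,$$
where $\Lambda_J(x)$ is the limit of the first term as $s\downarrow0$.

This is Assumption 1 of Engelke et al. (2026). For Hüsler–Reiss limits, their Proposition S3 derives it from the second-order condition on bounded sets that Capel et al. (2026) use. Put
$$\beta_n=(k/n)^\xi\log^2(n/k),\qquad \delta_n=\beta_n+\sqrt{(\log d)/k},\qquad \bar\delta_n=\beta_n+k^{-1/2}.$$

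**Proposition 2** (Engelke et al., 2026, Theorem 1 and Lemma S4). *Let Assumption 2 hold, let $\kappa^{-1}\le\Gamma^\star_{ij}\le\kappa$ for $i\ne j$, and let $\alpha\in(0,1)$. There are $C_0,c_0,M_0>0$, depending only on $\kappa,\xi,\tilde K,\alpha$, such that for $n^\alpha\le k\le n/2$ and $0\le x\le\sqrt k/\log^4n$,*
$$\mathbb P\Big[\max_p\|\hat\Gamma^{(p)}-\Gamma^\star\|_\infty>C_0\{\beta_n+(1+x)/\sqrt k\}\Big]\le M_0d^3e^{-c_0x^2}.$$

In asymptotic statements the model may depend on $n$, while $\kappa,\xi,\tilde K$ stay fixed. For some $0<\alpha\le\alpha'<1$, we suppose that
$$n^\alpha\le k\le n^{\alpha'},\qquad \log d=o(k/\log^8n).\tag{11}$$

**Proposition 3.** *Under Assumptions 1 and 2 and (11), the choice $\hat\Gamma=\hat\Gamma_n$ gives $\delta=O_{\mathbb P}(\delta_n)$ and $\bar\delta=O_{\mathbb P}(\bar\delta_n)$.*

### 4.2 Concentration of the empirical weights

Let $\mu^\star$ and $\varepsilon^\star$ be the minima of $D_{ij}(\Gamma^\star)$ and $D_{ij}(\Theta^\star)$ over pairs in different clusters. The first part of the next result refines Proposition 4 of Capel et al. (2026), with $\sqrt d$ in place of $d-2$. The second part shows that large clusters are automatically separated.

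**Proposition 4.** *The weights (6) satisfy*
$$\eta_{\rm in}\le4\zeta d\delta^2,\qquad \eta_{\rm out}\le\exp\{-\zeta(\mu^\star-2\sqrt d\,\delta)_+^2\}.$$
*If Assumption 1 holds and $m\ge2\kappa^2$, then $(\mu^\star)^2\ge m/(8\kappa^2)$ and $(\varepsilon^\star)^2\ge1/(2\kappa^2d)$.*

### 4.3 Consistency of the HRC estimator and partition recovery

Our main result allows arbitrary cluster sizes, including singletons.

**Theorem 1 (Dimension-free linear error bound).** *Let Assumption 1 hold and let $\lambda\ge0$. Put*
$$\nu=1+\frac{d}{1+\lambda d},\qquad \tau=\min(1,\rho/\lambda),\qquad r=\bar\delta+\tau\delta+\lambda\rho\,\eta_{\rm out}.$$
*There are $c,C>0$, depending only on $\kappa$, with the following property. If $\eta_{\rm in}\le c$ and $\nu(\delta+\lambda\rho\eta_{\rm out})\le c$, then $\hat\Theta(\lambda)$ exists, is unique, and satisfies*
$$\|\hat\Theta(\lambda)-\Theta^\star\|_\infty\le Cr,\qquad \|\hat\Theta(\lambda)-\Theta^\star\|_{\rm row}\le C\nu r,$$
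$$|\hat\Theta(\lambda)_{il}-\Theta^\star_{il}|\le\frac{C\nu r}{\max(d_a,d_b)}\qquad(i\ne l).$$

Since $\nu\le1+\min(d,1/\lambda)$, the factor $\nu$ is bounded if $d$ is bounded or if $\lambda$ is bounded away from zero. We always have $r\le2\delta+\lambda\rho\eta_{\rm out}$, where the imbalance $\rho$ multiplies only the exponentially small quantity $\eta_{\rm out}$.

**Remark 2.** The sequence $a_n$ in (1) bounds $\max(\eta_{\rm in},\eta_{\rm out})$. For a fixed model and fixed $\lambda$, Theorem 1 therefore gives $O_{\mathbb P}(\delta_n+\lambda a_n)$, the square of the rate (1). In fact $\eta_{\rm in}$ does not enter the rate at all. With $\zeta=\log^2n$, Proposition 4 gives $O_{\mathbb P}(\delta_n)$ for every fixed $\lambda$.

When $d\delta$ is large, Theorem 1 requires $\lambda$ to exceed a multiple of $\delta$. For clusters of comparable size, we can go down to $\lambda$ of order $\delta^2$.

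**Theorem 2 (Entrywise bound for all regularisation levels).** *Let Assumption 1 hold, let $\rho\le\rho_0$ and let $\lambda>0$. Put*
$$r'=\delta+\frac{\delta^2}{\lambda}+\lambda\,\eta_{\rm out}.$$
*There are $c,C>0$, depending only on $\kappa$ and $\rho_0$, such that if $\max(\eta_{\rm in},\eta_{\rm out},r')\le c$, then $\hat\Theta(\lambda)$ exists, is unique, and satisfies $\|\hat\Theta(\lambda)-\Theta^\star\|_\infty\le Cr'$.*

The off-diagonal bound of Theorem 1 yields partition recovery.

**Theorem 3 (Partition recovery and refitting).** *Under the conditions of Theorem 1, with $c$ small enough,*
$$\max_{i\ne j}|D_{ij}(\hat\Theta(\lambda))-D_{ij}(\Theta^\star)|\le C\nu r/\sqrt m.$$
*Hence $\hat T_\lambda(\varepsilon_f)=T^\star$ whenever $C\nu r/\sqrt m\le\varepsilon_f<\varepsilon^\star-C\nu r/\sqrt m$. In that case, the refitted estimator $\tilde\Theta$ exists and satisfies*
$$|\tilde\Theta_{il}-\Theta^\star_{il}|\le C\bar\delta\,(1_{\{i=l\}}+1/d_{ab}).$$

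The corresponding bound on $D_{ij}$ in Capel et al. (2026) is $2(d-2)$ times their entrywise bound. Ours decreases as the clusters grow.

**Corollary 1 (High-dimensional rates).** *Let Assumptions 1 and 2 and (11) hold, with $d\to\infty$ and $\rho$ bounded. Take $\hat\Gamma=\hat\Gamma_n$, the weights (6) with $\zeta=(\log n)^2/d$, and $\varepsilon_f=1/(\sqrt d\log n)$. Fix $B>0$, and let $\lambda_n\le n^B$ be bounded away from zero. With probability tending to one, all the estimators below exist, and:*

1. $\displaystyle\sup_{\delta_n\le\lambda\le n^B}\|\hat\Theta(\lambda)-\Theta^\star\|_\infty=O_{\mathbb P}(\delta_n)$;
2. $\displaystyle\sup_{\lambda_n\le\lambda\le n^B}\Big\{\|\hat\Theta(\lambda)-\Theta^\star\|_{\rm row}+d\max_{i\ne l}|\hat\Theta(\lambda)_{il}-\Theta^\star_{il}|\Big\}=O_{\mathbb P}(\bar\delta_n+\delta_n/\lambda_n)$;
3. $\mathbb P\{\hat T_\lambda(\varepsilon_f)=T^\star\text{ for all }\lambda\in[\lambda_n,n^B]\}\to1$.

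The choices of $\zeta$ and $\varepsilon_f$ involve no unknown quantity. By uniformity, $\lambda$ may be selected from the data within the stated ranges, for example by cross-validation. For $\lambda_n=\sqrt{\log d}$, the rate in part 2 is $\beta_n+k^{-1/2}$. This is the rate that Proposition 2 gives in dimension three.

### 4.4 Sharpness of the bounds

**Theorem 4 (Matching lower bounds).** *There is an absolute constant $c>0$ for which the following holds.*

1. *For all $\delta_0,\eta_0\in(0,1]$ and $\lambda>0$, there are a model with $\kappa=3$ and $\rho\le2$, a valid variogram $\hat\Gamma$, and weights, such that $\delta\le\delta_0$, $\eta_{\rm in}=0$, $\eta_{\rm out}\le\eta_0$ and*
$$\|\hat\Theta(\lambda)-\Theta^\star\|_\infty\ge c\min\{1,\ \delta_0+\delta_0^2/\lambda+\lambda\eta_0\}.$$
2. *Let $\Theta^\star=\Pi$, with $d\ge4$ even. For every $\delta\in(0,1]$, there is a valid variogram $\hat\Gamma$ with error $\delta$ such that, for all weights and all $\lambda\ge0$,*
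$$\|\hat\Theta(\lambda)-\Theta^\star\|_{\rm row}\ge c\min\Big\{1,\frac{d\delta}{1+\lambda d}\Big\}.$$

By part 1, none of the three terms in Theorem 2 can be improved. When $\delta$ and the weight errors tend to zero, entrywise consistency holds uniformly over dimensions and inputs exactly when $\delta^2\ll\lambda\ll1/\eta_{\rm out}$. In part 2, $\rho=1$ and $d/(1+\lambda d)$ has the order of $\nu\tau$. The term $\nu\tau\delta$ in the row-norm bound of Theorem 1 is therefore attained.

These examples use worst-case inputs. Some lower bound on $\lambda$ is also necessary for the empirical variogram itself.

**Proposition 5.** *Let $\hat\Gamma=\hat\Gamma_n$, $d\ge2n+1$ and $0<\lambda\le1/n$. For every sample and all weights, any minimiser of (5) satisfies $\|\hat\Theta(\lambda)\|_\infty\ge\exp(-7-\|\hat\Gamma_n\|_\infty)\,(\lambda n)^{-1/4}$.*

**Remark 3.** The bound on $\Omega$ cannot be dropped from Assumption 1. Let $K\ge2$, let $s$ be the indicator vector of $\mathcal C_a$, and put $\hat\Gamma_{il}=\Gamma^\star_{il}-(s_i-s_l)^2/\Omega_{aa}$. Then $\delta=1/\Omega_{aa}$. The vector $x=\Theta^\star s$ is constant on clusters and satisfies $x^\top\hat\Gamma x=0$. With oracle weights, $L_{\mathcal P}(\Theta^\star+uxx^\top)\to-\infty$ as $u\to\infty$, so no minimiser exists.

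## 5 Conclusion

The HRC estimator is a high-dimensional procedure without any modification. Its error is linear in the variogram error, with constants free of the dimension and the cluster sizes. For clusters of comparable size, we have determined its worst-case entrywise error up to constants.

Like the theory of Capel et al. (2026), our results concern the exact minimiser of (5). They do not cover the intermediate merges of their algorithm or its nearest-neighbour truncation of the weights. Theorem 4 is a lower bound for this estimator, and we do not claim minimax optimality over sampling distributions. The optimal dependence on $K$ remains open, as does the extension of Theorem 2 to very unequal clusters.

## Appendix: Proofs

We often use the Cauchy–Schwarz inequality in the form
$$(s^\top x)^2\le(s^\top\Theta^\star s)(x^\top\Theta^{\star+}x),\qquad s\in\mathbb R^d,\ x\perp\mathbf 1.\tag{12}$$

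### A.1 Proof of Proposition 1

Let $v_0=e_i-e_j$. This vector is orthogonal to every $v_l$, and together they form a basis of $\mathbf 1^\perp$. By (2), $A_{lp}=v_l^\top\Theta^+v_p$, so $A$ is positive definite. Also by (2),
$$v_l^\top\Theta^+v_0=y_l/2,\qquad v_0^\top\Theta^+v_0=\Gamma_{ij}.$$
The $l$-th coordinate of $\Theta v_0$ is $-q_l$. Hence
$$\Theta v_0=\frac2t\,v_0+\sum_lq_lv_l,\qquad t=\frac{4}{v_0^\top\Theta v_0}>0.$$
Multiplying on the left by $v_l^\top\Theta^+$ gives $0=y_l/t+(Aq)_l$. Multiplying by $v_0^\top\Theta^+$ gives $2=2\Gamma_{ij}/t+q^\top y/2$. These are the identities (9). Since $q^\top y=-tq^\top Aq\le0$, we have $t\le\Gamma_{ij}$. ∎

### A.2 Proofs of Propositions 3 and 4

*Proof of Proposition 3.* Let $x_n=\sqrt k/\log^4n$, so that $\log d=o(x_n^2)$. The first claim follows from Proposition 2 with $x$ a large multiple of $\sqrt{\log d}$.

Let $\mathcal A_n$ be the complement of the event in Proposition 2 for $x=x_n$. Then $\mathbb P(\mathcal A_n)\to1$. For fixed $i\ne j$ and $p$, put
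$$W=\Big\{\sqrt k\,\big(|\hat\Gamma^{(p)}_{ij}-\Gamma^\star_{ij}|/C_0-\beta_n\big)-1\Big\}_+.$$
This variable depends only on the coordinates $i,j,p$ of the data. Apply Proposition 2 to a three-dimensional subvector containing them. It gives $\mathbb P(W>x)\le27M_0e^{-c_0x^2}$ for $0\le x\le x_n$.

Since $W\le x_n$ on $\mathcal A_n$, integration yields $\mathbb E[W1_{\mathcal A_n}]=O(1)$. Thus $\mathbb E[|\hat\Gamma^{(p)}_{ij}-\Gamma^\star_{ij}|1_{\mathcal A_n}]=O(\bar\delta_n)$, uniformly in $i,j,p$. Now $\bar\delta$ is at most a sum of $K^2$ averages of these absolute errors, and Markov's inequality concludes. ∎

*Proof of Proposition 4.* Each $D_{ij}$ is a seminorm, so $|D_{ij}(\hat\Gamma)-D_{ij}(\Gamma^\star)|\le2\sqrt d\,\delta$. Together with $1-e^{-x}\le x$, this gives the bounds on the weights.

Let $i\in\mathcal C_a$ and $j\in\mathcal C_b$ with $a\ne b$. Apply (12) with $s=\mathbf 1_{\mathcal C_a}$ and $x=\mathbf 1_{\mathcal C_a}/d_a-\mathbf 1_{\mathcal C_b}/d_b$. This gives
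$$\kappa^{-1}\le x^\top\Theta^{\star+}x\le\gamma_{ab}-\tfrac12(\gamma_{aa}+\gamma_{bb})+\kappa/m.$$
So one of $\gamma_{ab}-\gamma_{aa}$ and $\gamma_{ab}-\gamma_{bb}$ is at least $1/(2\kappa)$. Therefore $D^2_{ij}(\Gamma^\star)\ge(m-1)/(4\kappa^2)\ge m/(8\kappa^2)$.

For $p\in\mathcal C_a\setminus\{i\}$, formula (3) gives $d_a|\Theta^\star_{ip}-\Theta^\star_{jp}|\ge2/\kappa-2\kappa/m\ge1/\kappa$. Hence $D_{ij}^2(\Theta^\star)\ge(d_a-1)/(\kappa d_a)^2\ge1/(2\kappa^2d)$. ∎

### A.3 Proof of Theorem 1

For any $\Theta\in\mathcal{SP}^1_d$, define
$$\Delta=\Gamma(\Theta)-\Gamma^\star,\qquad N=\Theta-\overline\Theta,\qquad R=\Delta-2\lambda H_{w^\star}Q.$$
By (8), $R$ is the variogram error for which $\Theta$ would be the estimator with oracle weights. Section 3.2 gives $\overline R=\overline\Delta$, and (2) gives
$$\Theta-\Theta^\star=\Theta(\Theta^{\star+}-\Theta^+)\Theta^\star=\tfrac12\Theta\Delta\Theta^\star.\tag{13}$$
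Combining such an identity with Hölder's inequality is familiar from Cai et al. (2011). Here we first average it over the clusters.

**Lemma 1.** *If $\|\overline\Delta\|_\infty\le c$, then*
$$|(\overline\Theta-\Theta^\star)_{il}|\le C\big(\|\overline\Delta\|_\infty+\|\overline{N\Delta}\|_\infty\big)\big(1_{\{i=l\}}+1/d_{ab}\big).$$

*Proof.* Averaging (13) gives $\overline\Theta-\Theta^\star=\frac12Z\Theta^\star$, where $Z=\overline\Theta\,\overline\Delta+\overline{N\Delta}$. As $Z$ is block-structured, we can write $Z_{il}=z_a1_{\{i=l\}}+Z'_{ab}$ with $|z_a|\le2\|Z\|_\infty$ and $|Z'_{ab}|\le\|Z\|_\infty$. By (3),
$$(Z\Theta^\star)_{il}=z_a\Theta^\star_{il}+(Z'\Omega)_{ab}/d_b.$$
Its absolute value is at most $C\|Z\|_\infty(1_{\{i=l\}}+1/d_b)$. Since $\overline\Theta-\Theta^\star$ is symmetric, we may replace $d_b$ by $d_{ab}$.

In particular, $\|\overline\Theta\|_{\rm row}\le C(1+\|Z\|_\infty)$, and so
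$$\|Z\|_\infty\le C(1+\|Z\|_\infty)\|\overline\Delta\|_\infty+\|\overline{N\Delta}\|_\infty.$$
For small $c$, the term containing $\|Z\|_\infty$ on the right can be absorbed on the left. ∎

**The equation for a row difference.** Fix distinct $i,j\in\mathcal C_a$, and let $q,y,A,t$ be as in Proposition 1. Put $\mathcal C'_b=\mathcal C_b\setminus\{i,j\}$ and $d'_b=|\mathcal C'_b|$. For a vector $x$ indexed by $V\setminus\{i,j\}$, let $\bar x$ be obtained by averaging over each $\mathcal C'_b$, and let $x^\circ=x-\bar x$.

By (7), for $l\in\mathcal C_b'$ the difference $(H_{w^\star}Q)_{il}-(H_{w^\star}Q)_{jl}$ equals
$$(d_a+d_b)q_l-\sum_{p\in\mathcal C_b}q_p\quad\text{if }b\ne a,\qquad (2d_a-2)q_l-\sum_{p\in\mathcal C'_a}q_p\quad\text{if }b=a.$$
In both cases this is $d_aq_l+d'_bq^\circ_l$. Moreover, $\Delta_{il}-\Delta_{jl}=y_l$, because $\Gamma^\star_{il}=\Gamma^\star_{jl}$. With $z_l=R_{il}-R_{jl}$, Proposition 1 therefore yields the ridge equation
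$$t(Aq)_l+2\lambda(d_aq_l+d'_bq^\circ_l)=-z_l.\tag{14}$$
It holds for every $\Theta\in\mathcal{SP}^1_d$.

**Lemma 2.** *Put $f=\|\Delta\|_\infty$, $h=\|R\|_\infty$ and $\bar h=\|\overline R\|_\infty$. There is $c_1\in(0,1]$, depending only on $\kappa$, such that $\nu(f+h)\le c_1$ implies:*

1. $f\le Ch$;
2. $\lambda d_a|Q_{il}-Q_{jl}|\le Ch$ *for $i,j\in\mathcal C_a$ and $l\notin\{i,j\}$;*
3. $\|\Theta-\Theta^\star\|_\infty\le C(\bar h+\tau h)$, *and* $|\Theta_{il}-\Theta^\star_{il}|\le C\nu(\bar h+\tau h)/d_{ab}$ *for $i\ne l$.*

*Proof.* In Steps 1–3, fix distinct $i,j\in\mathcal C_a$. Note that $t\le\kappa+f\le2\kappa$. We also use that $x/(1+\lambda x)\le\nu$ for $0\le x\le d$.

*Step 1: splitting the equation.* Let $A^\star$ be the matrix $A$ computed from $\Gamma^\star$. Since $\|v_l\|_1=2$, we have $\|A^\star\|_\infty\le2\kappa$ and $\|A-A^\star\|_\infty\le2f$. Set $g=-z-t(A-A^\star)q$, so that
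$$\|g\|_\infty\le2h+2ft\|q\|_1.\tag{15}$$
If $x$ has zero sum and is supported in $\mathcal C'_b$, then $\sum_lx_lv_l=-x$, and hence $A^\star x=\gamma_{bb}x/2$. Being symmetric, $A^\star$ also preserves the space of vectors that are constant on each $\mathcal C_b'$. Thus (14) splits into
$$\{t\gamma_{bb}/2+2\lambda(d_a+d'_b)\}\,q^\circ_l=g^\circ_l,\qquad (tA^\star+2\lambda d_aI)\,\bar q=\bar g.\tag{16}$$
When $d_b'=1$, the first equation is replaced by $q_l^\circ=0$. Since $d_a+d'_b\ge d_{ab}$ and $t\le2\kappa$, we obtain
$$t|q^\circ_l|\le\frac{C\|g\|_\infty}{1+\lambda d_{ab}},\qquad t\|q^\circ\|_1\le C\nu\|g\|_\infty.\tag{17}$$

*Step 2: the cluster means.* Define $s\in\mathbb R^d$ by $s_i=s_j=0$ and $s_l=\operatorname{sign}(\bar q_l)$ otherwise. Then $s=Uu-u_a(e_i+e_j)$ for some $u\in[-1,1]^K$. Hence
$$s^\top\Theta^\star s\le2K^2\kappa+8\|\Theta^\star\|_\infty\le C.$$
Applying (12) with $x=\sum_l\bar q_lv_l$ gives
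$$\|\bar q\|_1^2\le C\,\bar q^\top A^\star\bar q.$$
This inequality plays the role of the compatibility condition for the lasso (van de Geer and Bühlmann, 2009). Take the inner product of the second equation in (16) with $\bar q$, and use $d_a\|\bar q\|_2^2\ge\|\bar q\|_1^2/\rho$. We get
$$(t+\lambda/\rho)\|\bar q\|_1\le C\|g\|_\infty.\tag{18}$$

*Step 3: closing the estimate.* By (17) and (18), $t\|q\|_1\le C\nu\|g\|_\infty$. For $c_1$ small, (15) then gives $\|g\|_\infty\le4h$. Now write
$$-y=tA^\star q^\circ+tA^\star\bar q-(g+z).$$
The first term has supremum norm at most $2\|g\|_\infty$ by (16). The second has supremum norm at most $2\kappa t\|\bar q\|_1\le Ch$. Therefore
$$\|y\|_\infty\le Ch.\tag{19}$$
The second identity in (9) now gives $t\ge\kappa^{-1}-f-C\nu h^2\ge1/(2\kappa)$, for $c_1$ small. Returning to (16)–(18), we find
$$|q^\circ_l|\le\frac{Ch}{1+\lambda d_{ab}},\qquad \|\bar q\|_1\le C\tau h,\qquad \lambda d_a|\bar q_l|\le Ch.$$
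This proves assertion 2. It also shows that $|q_l|\le C\tau h$.

Since $d_b\le3d'_b$ whenever $d'_b\ge1$, we have $d_b|\bar q_l|\le3\|\bar q\|_1\le Ch$. Moreover, $d_a|\bar q_l|\le Chd_a/(1+\lambda d_a)\le C\nu h$ and $d_{ab}|q_l^\circ|\le C\nu h$. Hence $d_{ab}|q_l|\le C\nu h$. For $\lambda>0$, assertion 2 also gives $d_{ab}|q_l|\le\rho d_a|q_l|\le C\rho h/\lambda$. As $\min(\nu,\rho/\lambda)\le\nu\tau$, we conclude that
$$|q_l|\le C\tau h\min(1,\nu/d_{ab}),\qquad |\Theta_{ii}-\Theta_{jj}|=\Big|\sum_lq_l\Big|\le C\tau h.\tag{20}$$

*Step 4: from row differences to matrices.* Two pairs of indices with the same cluster labels are linked by at most two moves, each replacing one index by another from its cluster. So (19) gives $\|\Delta-\overline\Delta\|_\infty\le Ch$. Since $\overline\Delta=\overline R$, assertion 1 follows.

In the same way, (20) gives
$$\|N\|_\infty\le C\tau h,\qquad |N_{il}|\le C\nu\tau h/d_{ab}\quad(i\ne l).$$
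Thus $\|N\|_{\rm row}\le C\nu\tau h$, and $\|\overline{N\Delta}\|_\infty\le C\nu f\tau h\le C\tau h$. Lemma 1 bounds $\overline\Theta-\Theta^\star$, and adding $N$ proves assertion 3. ∎

Lemma 2 assumes that $\Theta$ is already close to the truth. We remove this restriction by the classical continuity method. For $s\in[0,1]$, let $(\mathrm P_s)$ be problem (5) with inputs $\Gamma^\star+s(\hat\Gamma-\Gamma^\star)$ and $w^\star+s(w-w^\star)$. The quantities (10) for $(\mathrm P_s)$ are at most those for $(\mathrm P_1)$.

**Lemma 3.** *Let $\Phi$ be continuous on $\mathcal{SP}^1_d$ with $\Phi(\Theta^\star)=0$, and let $\phi>0$. Let $\mathcal S$ be the set of matrices that solve some $(\mathrm P_s)$ and satisfy $\Phi\le\phi$. Suppose that $\Phi\le\phi/2$ on $\mathcal S$, and that $\Theta$ and $\Gamma(\Theta)$ are bounded on $\mathcal S$. Then $(\mathrm P_1)$ has a solution in $\mathcal S$.*

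*Proof.* Let $\mathcal I$ be the set of $s$ for which $(\mathrm P_s)$ has a solution in $\mathcal S$. It contains $0$, since $\Theta^\star$ solves $(\mathrm P_0)$.

The Hessian is invertible and $\Phi\le\phi/2$ on $\mathcal S$. The implicit function theorem therefore shows that $\mathcal I$ is open in $[0,1]$.

Both $\Theta$ and $\Theta^+$ are bounded on $\mathcal S$, so $\mathcal S$ is relatively compact in $\mathcal{SP}^1_d$. Passing to the limit in (8) shows that $\mathcal I$ is closed. Hence $\mathcal I=[0,1]$. ∎

*Proof of Theorem 1.* Take $\Phi=\nu(f+h)$ and $\phi=c_1$. Let $\Theta\in\mathcal S$, and write $\Gamma^\star+E$ and $w$ for the inputs of the problem it solves. Split $w-w^\star=w^{\rm out}-w^{\rm in}$, where $w^{\rm out}$ is supported between clusters and $w^{\rm in}$ within clusters. By (8),
$$R=E-2\lambda H_{w^{\rm in}}Q+2\lambda H_{w^{\rm out}}Q.\tag{21}$$
The second term has block average zero. By assertion 2 of Lemma 2, its entries are at most $C\eta_{\rm in}h$ in absolute value.

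Assertion 3 and (4) give $\|Q\|_\infty\le C/m$. So the entries of the third term are at most $8\lambda d\eta_{\rm out}\|Q\|_\infty\le C\lambda\rho\eta_{\rm out}$ in absolute value. For small $\eta_{\rm in}$, it follows that
$$h\le C(\delta+\lambda\rho\eta_{\rm out}),\qquad \bar h\le\bar\delta+C\lambda\rho\eta_{\rm out}.$$
By assertion 1, $\Phi\le C\nu(\delta+\lambda\rho\eta_{\rm out})\le c_1/2$ once $c$ is small enough. Lemma 2 also bounds $\Theta$ and $\Gamma(\Theta)$ on $\mathcal S$.

Lemma 3 now shows that $\hat\Theta(\lambda)$ exists and belongs to $\mathcal S$. Since $\bar h+\tau h\le Cr$, assertion 3 gives both entrywise bounds. Summing along a row gives the remaining bound, because $\sum_bd_b/d_{ab}\le K$. ∎

### A.4 Proof of Theorem 2

In this proof, constants may also depend on $\rho_0$. For $\lambda\ge1$ we have $\nu\le2$, and the result follows from Theorem 1. Suppose that $\lambda<1$.

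We work with the norm $\|X\|_*=\max_i(d^{-1}\sum_lX_{il}^2)^{1/2}$, which is at most $\|X\|_\infty$. The Cauchy–Schwarz inequality gives
$$\|X\|_{\rm row}\le d\|X\|_*,\qquad \|XY\|_\infty\le d\|X\|_*\|Y\|_*,\qquad \|\overline X\|_\infty\le\sqrt{2\rho}\,\|X\|_*.\tag{22}$$
The second bound holds for symmetric $Y$. The third holds for $X$ with zero diagonal, since every non-empty set $\mathcal C_b\setminus\{i\}$ has at least $m/2$ elements.

For symmetric zero-diagonal $X$ and weights of any sign, (7) gives
$$|(H_wX)_{il}-\omega_{il}X_{il}|\le2d\|w\|_\infty\|X\|_*,\qquad \|H_wX\|_*\le4d\|w\|_\infty\|X\|_*,\tag{23}$$
where $\omega_{il}=\sum_{p\ne i,l}(w_{ip}+w_{lp})$.

We apply Lemma 3 with $\Phi=h_*:=\|R\|_*$ and $\phi=c_2\sqrt\lambda$, for a small constant $c_2\le1$. Let $\Theta\in\mathcal S$.

*Step 1: the part that is not block-structured.* Let $i\sim j$. Take the inner product of (14) with $q$. Since $A$ is positive definite and $\sum_ld'_bq_l^\circ q_l\ge0$, we get $2\lambda m\|q\|_2\le\|z\|_2\le2\sqrt d\,h_*$. Thus
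$$D_{ij}(Q)\le\sigma:=\frac{\sqrt d\,h_*}{\lambda m}\qquad(i\sim j).$$
Let $M_{al}$ be the mean of $Q_{jl}$ over $j\in\mathcal C_a\setminus\{l\}$, when this set is non-empty. For $i\in\mathcal C_a$, Jensen's inequality gives
$$\sum_{l\ne i}(Q_{il}-M_{al})^2\le\frac2{d_a}\sum_{j\in\mathcal C_a\setminus\{i\}}D_{ij}^2(Q)\le2\sigma^2.$$
For $l\sim l'$, the Cauchy–Schwarz inequality gives $|M_{al}-M_{al'}|\le\sigma\sqrt{2/m}$. If $l,l'\in\mathcal C_a$, this uses the cancellation of $Q_{ll'}$ from the two means.

Now $\overline Q_{il}$ is the mean of $M_{al'}$ over $l'\in\mathcal C_b$. Hence each row of $Q-\overline Q$ has Euclidean norm at most $(\sqrt2+\sqrt{2\rho})\sigma$, and
$$d\|Q-\overline Q\|_*\le Ch_*/\lambda.$$
Since $\Delta=R+2\lambda H_{w^\star}(Q-\overline Q)$, it follows from (23) that $\|\Delta\|_*\le Ch_*$.

*Step 2: the block-structured part.* Write $N=\operatorname{diag}(N)-(Q-\overline Q)$. The rows of $N$ sum to zero, so $|N_{ii}|\le Ch_*/\lambda$. The matrix $\operatorname{diag}(N)\Delta$ has zero diagonal. By (22),
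$$\|\overline{N\Delta}\|_\infty\le\sqrt{2\rho}\,\|\operatorname{diag}(N)\Delta\|_*+d\|Q-\overline Q\|_*\|\Delta\|_*\le Ch_*^2/\lambda,$$
and $\|\overline\Delta\|_\infty\le Ch_*$. For $c_2$ small, Lemma 1 yields $d\|\overline Q-Q^\star\|_\infty\le C(h_*+h_*^2/\lambda)$. As $h_*\le1$ and $\lambda<1$, we conclude that
$$d\|Q-Q^\star\|_*\le Ch_*/\lambda.\tag{24}$$

*Step 3: the weights.* Equation (21) can be written as
$$R=E+2\lambda H_{w-w^\star}(Q-Q^\star)+2\lambda H_{w^{\rm out}}Q^\star.$$
By (4), $\|Q^\star\|_\infty\le C/d$. With (23) and (24), this gives
$$h_*\le\delta+C\max(\eta_{\rm in},\eta_{\rm out})h_*+C\lambda\eta_{\rm out}.$$
For small $c$, we obtain $h_*\le C(\delta+\lambda\eta_{\rm out})$, and therefore
$$h_*+h_*^2/\lambda\le Cr'.$$
In particular, $h_*\le\phi/2$ if $c$ is small enough. Steps 1 and 2 bound $\Delta$ and $Q$ on $\mathcal S$. By Lemma 3, $\hat\Theta(\lambda)$ exists and satisfies all the estimates above.

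*Step 4: individual entries.* Take $\Theta=\hat\Theta(\lambda)$. By (22) and (24), $\|\Theta\|_{\rm row}\le2d\|Q\|_*\le C(1+h_*/\lambda)$. Expand
$$\Theta\Delta\Theta^\star=\operatorname{diag}(\Theta)\,\Delta\operatorname{diag}(\Theta^\star)-Q\Delta\operatorname{diag}(\Theta^\star)-\Theta\Delta Q^\star.$$
By (22), the last two terms have supremum norm at most $C(1+h_*/\lambda)h_*\le Cr'$. So (13) gives
$$\big|\Theta_{il}-\Theta^\star_{il}-\tfrac12\Theta_{ii}\Theta^\star_{ll}\Delta_{il}\big|\le Cr'.\tag{25}$$
Since $\Delta_{ii}=0$, this proves the claim on the diagonal. In particular, $0<\Theta_{ii}\le C$.

For $i\ne l$, write (8) as $\Delta=E+2\lambda H_{w^{\rm out}}Q^\star+2\lambda H_w(Q-Q^\star)$. By (23) and (24),
$$|\Delta_{il}+2\lambda\omega_{il}(\Theta_{il}-\Theta^\star_{il})|\le\delta+C\lambda\eta_{\rm out}+Ch_*\le Cr'.$$
Substituting in (25) gives
$$(1+\lambda\omega_{il}\Theta_{ii}\Theta^\star_{ll})\,|\Theta_{il}-\Theta^\star_{il}|\le Cr'.$$
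The first factor is at least one, because $\omega_{il}\ge0$. ∎

### A.5 Proofs of Theorem 3 and Corollary 1

*Proof of Theorem 3.* By Theorem 1, the off-diagonal part of any row of $\hat\Theta(\lambda)-\Theta^\star$ has squared Euclidean norm at most
$$C\nu^2r^2\sum_bd_b/d_{ab}^2\le C\nu^2r^2/m.$$
The first two claims follow because $D_{ij}$ is a seminorm.

For the last claim, apply Theorem 1 with inputs $\overline{\hat\Gamma}$, $w^\star$ and $\lambda=1$, for which $\nu\le2$ and $r=2\bar\delta$. This criterion is invariant under permutations within clusters, so its unique minimiser is block-structured. On block-structured matrices, the penalty vanishes and $\operatorname{tr}(\overline{\hat\Gamma}\Theta)=\operatorname{tr}(\hat\Gamma\Theta)$. The minimiser is therefore $\tilde\Theta$. ∎

*Proof of Corollary 1.* Condition (11) gives $\delta_n=o(\log^{-4}n)$, and $m=d/\rho\to\infty$. By Propositions 3 and 4, $\eta_{\rm in}\to0$ in probability. Also, for some $c'>0$, we have $\eta_{\rm out}\le\exp(-c'\log^2n)$ with probability tending to one. On that event, $n^B\eta_{\rm out}\le k^{-1/2}$ for large $n$.

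None of the quantities (10) depends on $\lambda$. Uniformly over $\lambda\in[\delta_n,n^B]$, we thus have $r'=O_{\mathbb P}(\delta_n)$, and Theorem 2 gives part 1. Uniformly over $\lambda\in[\lambda_n,n^B]$, the factor $\nu$ is bounded and $r=O_{\mathbb P}(\bar\delta_n+\delta_n/\lambda_n)$. Theorem 1 gives part 2.

On the latter range, $\nu r/\sqrt m=O_{\mathbb P}(\delta_n/\sqrt d)=o_{\mathbb P}(\varepsilon_f)$. Proposition 4 gives $\varepsilon_f=o(\varepsilon^\star)$. Part 3 follows from Theorem 3. ∎

### A.6 Proofs of Theorem 4 and Proposition 5

*Proof of Theorem 4.* If $\hat\Gamma$ is valid, then $-\frac12\operatorname{tr}(\hat\Gamma\Theta)$ is at least a positive multiple of $\operatorname{tr}\Theta$. The criterion then has compact sublevel sets, so a minimiser exists. For part 1, it suffices to give one example for each of the three terms.

*The term $\delta_0$.* Take $K=1$, $w\equiv1$ and $\Theta^\star=\Pi$, so that $\Gamma^\star_{il}=2$ for $i\ne l$. For $\hat\Gamma=(1+\delta_0/2)\Gamma^\star$, the matrix $\Pi/(1+\delta_0/2)$ solves (8). Its diagonal error is at least $2\delta_0/9$.

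*The term $\delta_0^2/\lambda$.* If $\lambda>1/5$, this term is at most $5\delta_0$ and the first example suffices. Otherwise, let $d$ be the power of $5$ with $1/(5\lambda)<d\le1/\lambda$. Keep $\Theta^\star=\Pi$ and $w\equiv1$.

Index the coordinates by the field with $d$ elements. Let $J_{il}=\chi(i-l)$, where $\chi$ is the quadratic character. Since $d\equiv1\pmod4$, this matrix of Paley (1933) is symmetric, with zero diagonal and off-diagonal entries $\pm1$. It satisfies $J\mathbf 1=0$ and $J^2=d\Pi$. By (7), $H_wJ=2(d-1)J$.

Put $\delta=\min(\delta_0,\sqrt\lambda)$ and $\hat\Gamma=\Gamma^\star+\delta J$. This variogram is valid, because $\sqrt d\,\delta\le1$. For $u\in(0,1)$, let
$$\Theta_u=\frac{\Pi+uJ/\sqrt d}{1-u^2}.$$
Then $\Theta_u^+=\Pi-uJ/\sqrt d$ and $\Gamma(\Theta_u)=\Gamma^\star+2uJ/\sqrt d$. Equation (8) reduces to
$$\sqrt d\,\delta=2u+\frac{4\lambda(d-1)u}{1-u^2}.$$
This has a solution $u\in(0,1/2]$, and on that interval the right side is at most $8u$. The diagonal error is therefore
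$$\Big(1-\frac1d\Big)\frac{u^2}{1-u^2}\ge\frac45\cdot\frac{d\delta^2}{64}\ge\frac1{400}\min(1,\delta_0^2/\lambda).$$

*The term $\lambda\eta_0$.* Take $d=4$ with clusters $\{1,2\}$ and $\{3,4\}$. Let $Q^\star$ equal $3/8$ within clusters and $1/8$ between them. Then $\gamma_{11}=\gamma_{22}=2$, $\gamma_{12}=3$ and $\|\Omega\|_\infty=1/2$. Take $\hat\Gamma=\Gamma^\star$, with weights $1$ within clusters and $\eta_0$ between them. Entry $(1,2)$ of (8) reads
$$\Gamma(\hat\Theta)_{12}-2=2\lambda\eta_0\sum_{p=3,4}(2Q_{12}-Q_{p2}-Q_{1p}).$$
The sum equals $1$ at $Q^\star$. If $x=\|\hat\Theta-\Theta^\star\|_\infty$ is below a small absolute constant, the sum is at least $1/2$. The left side is then at most $Cx$, by smoothness of $\Gamma(\cdot)$ at this fixed $\Theta^\star$. Hence $x\ge c\min(1,\lambda\eta_0)$.

*Part 2.* Choose $s\in\{-1,1\}^d$ orthogonal to $\mathbf 1$. Let $E=-\delta(ss^\top-I)$ and $\hat\Gamma=\Gamma^\star+E$. This variogram is valid, since $-\frac12\Pi\hat\Gamma\Pi=(1-\delta/2)\Pi+\delta ss^\top/2$. As $Q^\star$ is constant off the diagonal, (8) gives
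$$E=\Delta-2\lambda H_w(Q-Q^\star).$$
Suppose that $x=\|\hat\Theta-\Pi\|_{\rm row}\le1/2$. Then $\hat\Theta^+-\Pi$ has spectral norm at most $2x$, and (2) gives $|s^\top\Delta s|\le4dx$. By (7), the absolute values of the entries of $H_w(Q-Q^\star)$ sum to at most $4d^2x$. Therefore
$$\delta d(d-1)=|s^\top Es|\le4dx+8\lambda d^2x,$$
which gives $x\ge d\delta/\{11(1+\lambda d)\}$. ∎

*Proof of Proposition 5.* The matrix $\hat\Sigma=-\frac12\Pi\hat\Gamma_n\Pi$ is an average of empirical covariance matrices of subsets of the same $n$ vectors in $\mathbf 1^\perp$. It is thus positive semi-definite, with rank at most $n$. Its trace is at most $d\|\hat\Gamma_n\|_\infty/2$.

Let $P$ be the orthogonal projection onto an $n$-dimensional subspace of $\mathbf 1^\perp$ that contains the range of $\hat\Sigma$. Put $\theta=(\lambda n)^{-1/2}\ge1$ and $\Theta_0=\theta(\Pi-P)+P$. Since
$$\Theta_0-\theta I=-\theta\mathbf 1\mathbf 1^\top/d-(\theta-1)P,$$
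the squared off-diagonal entries of $\Theta_0$ sum to at most $\theta^2(n+1)$. The penalty term at $\Theta_0$ is therefore at most $2\lambda d\theta^2(n+1)\le4d$. As $d-1-n\ge(d-1)/2$,
$$L_{\mathcal P}(\Theta_0)\le-\tfrac12(d-1)\log\theta+d\big(4+\|\hat\Gamma_n\|_\infty/2\big).$$
On the other hand, the trace term and the penalty in (5) are non-negative. The inequality of arithmetic and geometric means gives
$$L_{\mathcal P}(\hat\Theta)\ge-(d-1)\log\frac{d\,\|\hat\Theta\|_\infty}{d-1}.$$
Combining these bounds with $L_{\mathcal P}(\hat\Theta)\le L_{\mathcal P}(\Theta_0)$ and $d/(d-1)\le3/2$ proves the claim. ∎
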